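\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prob}[theorem]{Problem}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{A sharp exponential lower bound in the Khinchine inequality for signs with a vanishing weighted sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spektor proved that linear combinations $X$ of random signs conditioned to have zero sum satisfy $\|X\|_p\le\sqrt{2p}\,\|X\|_2$ for $p\ge2$. We determine how far this extends to a condition $\sum v_i\eps_i=0$ with weights in $\{1,\dots,K\}$, $K\ge2$. Up to absolute factors, the best constant is $\sqrt p+R_K^{1/2-1/p}$, where
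$R_K=1+\frac12\binom{2K}{K}\binom{2K-2}{K-1}$. For sufficiently large $K$ and $2\le p\le cR_K$ it is exactly $R_K^{1/2-1/p}$. If instead the signs are conditioned to have zero sum on each of $k$ arbitrary sets, the best constant for fixed $p>2$ is $\exp(k^{(1/2+o(1))k})$.

\medskip
\noindent 2020 Classification: 60E15, 46B06, 11B75

\noindent Keywords: Khinchine inequality, conditioned Rademacher random variables, best constants, zero-sum sequences.
\end{abstract}

\section{Introduction}

Let $a\in\R^N$ and $X=\sum_{i=1}^Na_i\eps_i$. When $\eps_1,\dots,\eps_N$ are independent Rademacher random variables, the second moment of $X$ controls all the higher ones. This is the Khinchine inequality: for $p\ge2$,
\begin{equation}\label{kh}
 \|X\|_p:=(\EE|X|^p)^{1/p}\le\sqrt p\,\|a\|_2=\sqrt p\,\|X\|_2 .
\end{equation}
The best constant here is the $L_p$ norm $\gamma_p$ of a standard Gaussian variable \cite{H}, which is of order $\sqrt p$.

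Spektor \cite{Sp} showed that little changes when the signs are conditioned on $\sum_i\eps_i=0$. If $b$ is the mean of the $a_i$, then
\begin{equation}\label{sp}
 \|X\|_p\le\sqrt{2p}\,\bigl(\|a\|_2^2-Nb^2\bigr)^{1/2}\le\sqrt{2p}\,\|X\|_2 .
\end{equation}
Herscovici and Spektor \cite{HS} went on to study even moments under the condition $\sum_i\eps_i=M$. Ivanisvili and Xie \cite{IX} found the optimal $L_1$--$L_2$ comparison for zero sum: it is $\|X\|_1\ge\sqrt{(N-2)/(2N-2)}\,\|X\|_2$ for even $N\ge4$. In all these results the signs enter the condition with equal weights.

Here we ask how much of (\ref{sp}) remains true when the weights are unequal. Let $v\in\{1,\dots,K\}^N$ be such that
\begin{equation}\label{omega}
 \Omega=\Bigl\{\eps\in\{-1,1\}^N:\ \sum_{i=1}^Nv_i\eps_i=0\Bigr\}
\end{equation}
is nonempty, and from now on let $\eps$ be uniformly distributed on $\Omega$. Denote by $\kappa_p(K)$ the smallest constant such that
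$$
 \|X\|_p\le\kappa_p(K)\,\|X\|_2
$$
for all $N$, all such $v$, and all $a\in\R^N$. Thus (\ref{sp}) gives $\kappa_p(1)\le\sqrt{2p}$. We are not aware of earlier estimates for $K\ge2$. The answer is governed by the number
$$
 R_K=1+\frac12\binom{2K}{K}\binom{2K-2}{K-1}\sim\frac{16^K}{8\pi K}.
$$

\begin{theorem}\label{main}
There are positive absolute constants $c$, $C$ and $K_0$ with the following properties.
\begin{enumerate}
\item[(i)] If $K\ge K_0$ and $2\le p\le cR_K$, then
$$\kappa_p(K)=R_K^{1/2-1/p}.$$
\item[(ii)] For all $K\ge2$ and $p\ge2$,
$$
 \max\bigl\{\gamma_p,\,R_K^{1/2-1/p}\bigr\}\le\kappa_p(K)\le\max\bigl\{C\sqrt p,\,R_K^{1/2-1/p}\bigr\}.
$$
\end{enumerate}
\end{theorem}

So a constant independent of $N$ always exists, but for fixed $p>2$ it grows exponentially with $K$. For $p\ge3$, the order $\sqrt p$ of (\ref{sp}) is recovered only when $p$ reaches the order $16^K/K$. By (ii), the range of $p$ in (i) is optimal up to the value of $c$.

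The extremal example uses only the weights $K-1$ and $K$, and has $|\Omega|=2R_K$. A set $\Omega$ of at most this size cannot do worse, for a trivial reason. The main work is to prove that, for large $K$, every larger $\Omega$ does much better.

\begin{theorem}\label{gap}
Let $K\ge2$ and $v\in\{1,\dots,K\}^N$, and assume that $|\Omega|>2R_K$. Then for all $a\in\R^N$ and $p\ge2$,
$$
 \|X\|_p\le C_0\bigl(\sqrt p+K^{-1/4}\sqrt{R_K}\bigr)\|X\|_2 ,
$$
where $C_0$ is an absolute constant.
\end{theorem}

One can also keep the weights equal and impose several conditions. Let $\lambda_p(k)$ be the smallest constant in $\|X\|_p\le\lambda_p(k)\|X\|_2$ that works whenever the signs are conditioned on a solvable system
\begin{equation}\label{system}
 \sum_{i\in A_j}\eps_i=0,\qquad j=1,\dots,k,
\end{equation}
with arbitrary $N$ and $A_1,\dots,A_k\subset[N]:=\{1,\dots,N\}$.

\begin{theorem}\label{several}
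For every fixed $p>2$ one has $\lambda_p(k)=\exp\bigl(k^{(1/2+o(1))k}\bigr)$ as $k\to\infty$.
\end{theorem}

The proof of (\ref{sp}) in \cite{Sp} divides the signs into opposite pairs, which can be reversed independently. For us minimal zero-sum sequences play the part of these pairs. Their length was bounded by Lambert \cite{La} and Sissokho \cite{Si}, and the longest ones with terms in $[-K,K]$ were identified by Plagne and Tringali \cite{PT}. Our example consists of two copies of such a longest sequence.

Section~\ref{smain} gives the example and deduces Theorem~\ref{main} from Theorem~\ref{gap}. The counting estimates behind Theorem~\ref{gap} occupy Section~\ref{szero}, and the theorem itself is proved in Section~\ref{sgap}. Section~\ref{sseveral} treats the system (\ref{system}). The letters $c,C$ stand for positive absolute constants, which may change from line to line.

Outside the range in Theorem~\ref{main}(i) we obtain only the order of the constant. The last section comments on the following question, and also treats the moments of order $p<2$.

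\begin{prob}\label{problem}
Is $\kappa_p(K)=\max\{\gamma_p,R_K^{1/2-1/p}\}$ for all $K\ge2$ and $p\ge2$?
\end{prob}

\section{Proof of Theorem~\ref{main}}\label{smain}

\noindent{\bf Lower bounds.}
Take $2K-2$ indices of weight $K$ and $2K$ indices of weight $K-1$. Let $S$ and $S'$ be the sums of the signs in the two groups. The equation $KS+(K-1)S'=0$ means that $(S,S')=t(K-1,-K)$ for an integer $t$. Since $t=-S-S'$ is even and $|S'|\le2K$, we have $t\in\{0,\pm2\}$. The value $t=0$ accounts for $\binom{2K}{K}\binom{2K-2}{K-1}$ points of $\Omega$, and the values $t=\pm2$ for one point each. Hence $|\Omega|=2R_K$.

Put $X=S$. Then $|X|=2K-2$ with probability $1/R_K$, and $X=0$ otherwise. Therefore
\begin{equation}\label{example}
 \|X\|_p=R_K^{1/2-1/p}\,\|X\|_2\qquad\text{for all }p>0 .
\end{equation}

Next take $v=(1,\dots,1)$ and $X=\eps_1+\dots+\eps_\ell$. As $N\to\infty$ through even values, these $\ell$ signs become independent. Letting then $\ell\to\infty$, we get $\kappa_p(K)\ge\gamma_p$ from the central limit theorem.

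\medskip
\noindent{\bf Upper bounds.}
Let $\|X\|_2=1$. Suppose first that $|\Omega|\le2R_K$. The maximum of $|X|$ is attained at two opposite points, so $\|X\|_\infty^2\le R_K$. Thus $\EE|X|^p\le R_K^{p/2-1}$ for every $p\ge2$, as required.

Suppose now that $|\Omega|>2R_K$. Put $c=(4C_0)^{-2}$ and $p_0=cR_K$. Choose $K_0\ge2$ so that for $K\ge K_0$ we have $K^{1/4}\ge4C_0$, $p_0>2$ and $R_K^{1/p_0}\le2$. For such $K$, Theorem~\ref{gap} gives
$$
 \|X\|_{p_0}\le\tfrac12\sqrt{R_K}\le R_K^{1/2-1/p_0}.
$$
By H\"older's inequality, for $2\le p\le p_0$,
$$
 \|X\|_p\le\|X\|_{p_0}^{(1/2-1/p)/(1/2-1/p_0)}\le R_K^{1/2-1/p}.
$$
This proves (i). If $p>p_0$ or $K<K_0$, then $R_K\le Cp$, and Theorem~\ref{gap} gives $\|X\|_p\le C\sqrt p$. This proves (ii).
\qed

\section{Zero-sum sequences}\label{szero}

Up to and including Lemma~\ref{bessel}, the weights $v_i$ may be vectors in $\R^k$. This will be used in Section~\ref{sseveral}.

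For $T\subset[N]$, let $Z_T(s)$ be the number of $\beta\in\{-1,1\}^T$ with $\sum_{i\in T}v_i\beta_i=s$. Let $\Omega_T$ be the set of solutions for $s=0$, and let $Z_T=|\Omega_T|$, with $Z_\emptyset=1$. We call $T$ \emph{balanced} if $Z_T>0$, and a \emph{block} if $Z_T=2$. For disjoint sets, $Z_{T\cup T'}\ge Z_TZ_{T'}$.

When working with a balanced set $T$, we fix $\beta\in\Omega_T$ and write
$$
 w_i=\beta_iv_i,\qquad w(I)=\sum_{i\in I}w_i\quad(I\subset T).
$$
Reversing the signs on $I$ turns the total into $-2w(I)$. Thus $Z_T$ is the number of \emph{zero-sum sets}, that is, sets $I\subset T$ with $w(I)=0$. A block has no zero-sum subsets other than itself and $\emptyset$. By removing minimal nonempty zero-sum sets one at a time, we can partition $T$ into blocks $B$ with $\beta|_B\in\Omega_B$.

A \emph{pair} consists of two indices with the same weight. A set is \emph{paired} if it is a disjoint union of pairs. Let $U$ be paired, and let $W$ contain one index from each of its pairs. By the Cauchy--Schwarz inequality and symmetry,
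$$
 Z_U(s)=\sum_xZ_W(x)Z_W(s-x)\le\sum_xZ_W(x)^2=Z_U .
$$
Consequently, for every $E$ disjoint from $U$ and every $s$,
\begin{equation}\label{paired}
 Z_{E\cup U}(s)\le2^{|E|}Z_U .
\end{equation}

A \emph{core} is a balanced set from which no pair can be removed so as to leave a balanced set. Every balanced set is the disjoint union of a core and a paired set, either of which may be empty. Divide a core $H$ into \emph{classes} according to the value of $v_i$. Every element of $\Omega_H$ is constant on each class, since a pair carrying opposite signs could be removed. It follows that
\begin{equation}\label{classes}
 \text{every zero-sum subset of a core is a union of its classes.}
\end{equation}

For a block $B$ whose complement $B^c=[N]\setminus B$ is balanced, put
$$
 \theta(B)=\frac{|\Omega|}{2Z_{B^c}}=\frac1{\PP(\eps|_B\in\Omega_B)} .
$$
Write $B^c=H\cup U$, with $H$ a core and $U$ paired. Then $Z_{B^c}\ge Z_U$, and (\ref{paired}) gives
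\begin{equation}\label{crude}
 \theta(B)\le2^{|B|+|H|}.
\end{equation}
The next lemma connects these numbers with the second moment.

\begin{lemma}\label{bessel}
Let $\beta\in\Omega$, and let $\mathcal B$ be a partition of $[N]$ into blocks with $\beta|_B\in\Omega_B$. Put $x_B=\sum_{i\in B}a_i\beta_i$. Then
$$
 \sum_{B\in\mathcal B}\frac{x_B^2}{\theta(B)}\le\|X\|_2^2
 \qquad\text{and}\qquad
 X(\beta)^2\le\|X\|_2^2\sum_{B\in\mathcal B:\ x_B\ne0}\theta(B).
$$
\end{lemma}

\begin{proof}
Let $Y_B=\pm1$ if $\eps|_B=\pm\beta|_B$, and $Y_B=0$ otherwise. Reversing the signs on $B$ is a bijection of the event $\{Y_B\ne0\}$ onto itself. It changes the sign of $Y_B$ and fixes the coordinates outside $B$. Hence $\EE Y_BY_{B'}=0$ for $B'\ne B$, while $\EE Y_B^2=1/\theta(B)$ and $\EE XY_B=x_B/\theta(B)$. The first assertion is now Bessel's inequality. The second follows by the Cauchy--Schwarz inequality, because $X(\beta)=\sum_Bx_B$.
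\end{proof}

In the rest of this section and in the next one, $K\ge2$ and $v_i\in\{1,\dots,K\}$. For a block $B$, let $m$ and $n$ be the numbers of positive and negative terms $w_i$, and let $\Sigma$ be the sum of the positive terms. For $I\subset B$, let $I^+$ and $I^-$ consist of the indices in $I$ with $w_i>0$ and $w_i<0$, respectively, and put
$$
 \phi(I)=\binom m{|I^+|}\binom n{|I^-|}.
$$
The bounds $m,n\le K$ and $mn\le\Sigma$ below are known, see \cite{La} and \cite{Si}. The second part of the lemma is proved by Lubell's method \cite{Lu}.

\begin{lemma}\label{blocks}
Every block satisfies $mn\le\Sigma$, $m,n\le K$ and $m+n\le2K-1$. If $[N]$ is a disjoint union of two blocks, then $|\Omega|\le2R_K$.
\end{lemma}

\begin{proof}
Order the positive terms and the negative terms of a block $B$ separately. Let $I_{ij}$ consist of the first $i$ positive and the first $j$ negative terms.

Suppose that $w(I_{ij})\equiv w(I_{i'j'})\pmod\Sigma$, where $0\le i,i'<m$ and $0\le j,j'<n$. Consider the positive terms passed in going cyclically from position $i$ to position $i'$, and the negative terms passed in going from $j$ to $j'$. The absolute values of their sums lie in $[0,\Sigma)$ and are congruent modulo $\Sigma$. So these terms form a proper zero-sum subset, which must be empty, and $(i,j)=(i',j')$. Thus $mn\le\Sigma\le K\min\{m,n\}$, and $m,n\le K$. If $m=n=K$, then all terms equal $\pm K$, which is impossible in a block of size $2K>2$.

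Now choose the two orders independently and uniformly. A given $I\subset B$ is one of the sets $I_{ij}$ ($0\le i\le m$, $0\le j\le n$) with probability $1/\phi(I)$. Two distinct sets $I_{ij}$ with the same sum are nested and have a zero-sum difference, so they are $\emptyset$ and $B$. Hence $\sum_{w(I)=x}1/\phi(I)\le1$ for $x\ne0$. By the Cauchy--Schwarz inequality,
$$
 |\{I:\ w(I)=x\}|^2\le\sum_{w(I)=x}\phi(I)\qquad(x\ne0).
$$
For $x=0$ the two sides equal $4$ and $2$. Summing over $x$ gives
$$
 \sum_sZ_B(s)^2\le2+\sum_{I\subset B}\phi(I)=2+\binom{2m}m\binom{2n}n\le2R_K .
$$
If $[N]$ is the disjoint union of blocks $B$ and $B'$, then $|\Omega|=\sum_sZ_B(s)Z_{B'}(-s)$, which is at most $2R_K$ by the Cauchy--Schwarz inequality.
\end{proof}

We shall use a standard rearrangement (cf.\ \cite{La,PT}). Given a zero-sum set, with an order on its positive terms and an order on its negative terms, merge the two lists as follows. Take the next positive term if the current sum is at most $0$, and the next negative term otherwise. Since the total is zero, the required term exists until both lists are exhausted. We call the result a \emph{walk}. Its partial sums $s_0=0,s_1,\dots$ lie among the $2K$ integers in $(-K,K]$.

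\begin{lemma}\label{cores}
A core which is not a block has at most $1.96K+150$ elements. In particular, every core has at most $2K+150$ elements.
\end{lemma}

\begin{proof}
Let a core $H$ be split into nonempty zero-sum sets $H_1$ and $H_2$. By (\ref{classes}) both are unions of classes. Let $r_l$ be the number of classes in $H_l$, and let $e_l=|H_l|-r_l$. Note that $r_1+r_2\le K$.

Take a walk of $H_1$ with partial sums $s_j$. Mark the time $j$ if the $j$-th step is not the last one from its class. There are $e_1$ marked times. Let $Y$ be the set of partial sums of a walk of $H_2$. Every difference of two elements of $Y$ is the sum of a subset of $H_2$, namely of a segment of the walk or of its complement.

We claim that the numbers $s_j+y$, with $j$ marked and $y\in Y$, are distinct. Indeed, suppose that $s_j+y=s_i+y'$ with $i<j$. The steps $i+1,\dots,j$, together with a subset of $H_2$ of sum $y-y'$, form a zero-sum set. This set contains step $j$ and misses a later member of the same class, contrary to (\ref{classes}).

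The numbers $s_j+y$ lie in $(-2K,2K]$. If $y$ is restricted to the first two partial sums, they lie in $(-K,2K]$. Therefore
\begin{equation}\label{excess}
 e_1|Y|\le4K,\qquad e_1\le\tfrac32K .
\end{equation}
The claim, with the roles of $H_1$ and $H_2$ exchanged, shows that $e_2\le|Y|$. Also $r_2\le\binom{|Y|}2$, as every weight in $H_2$ is a distance between two points of $Y$. Thus $|H_2|\ge50$ implies $|Y|\ge10$, and then $e_1\le0.4K$. By symmetry, if both parts have at least $50$ elements, then $|H|\le1.8K$.

Now assume that $H$ is not a block and $|H|>\max\{1.8K,150\}$. Partition $H$ into zero-sum blocks. If they all had fewer than $50$ elements, we could group them into two parts of size at least $50$. So some block $B$ has at least $50$ elements, and then $0<|H\setminus B|<50$.

Let $B$ have $r_+$ positive and $r_-$ negative classes, and put $r=r_++r_-\le K$. By (\ref{excess}), $|B|\le1.5K+r$. On the other hand, $\Sigma\le Km-\binom{r_+}2$ and $\Sigma\le Kn-\binom{r_-}2$. Lemma~\ref{blocks} then gives
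$$
 |B|=n+m\le\frac\Sigma m+\frac\Sigma n\le2K-\frac1K\left[\binom{r_+}2+\binom{r_-}2\right]\le2K-\frac{r^2}{4K}+\frac12 .
$$
Use the first bound if $r\le0.4K$ and the second one otherwise. In both cases $|B|\le1.96K+\frac12$, and so $|H|\le1.96K+50$.
\end{proof}

A long block has only two solutions, but each pair added to it gains a factor of order $K$.

\begin{lemma}\label{gain}
For every integer $q\ge1$ there is $c_q>0$ with the following property. If $B$ is a block with $|B|\ge1.9K$, and $U$ is a union of $q$ disjoint pairs outside $B$, then $Z_{B\cup U}\ge c_qK^q$.
\end{lemma}

\begin{proof}
Since $Z_{B\cup U}\ge1$, we may assume that $K$ is large in terms of $q$. Put $b=|B|$ and $h=q+2$. By Lemma~\ref{blocks}, $m,n\ge0.9K$ and $\Sigma\ge0.8K^2$. Give opposite signs to the two members of each pair, so that the terms of $U$ are $\pm u_1,\dots,\pm u_q$, with $1\le u_l\le K$. We count zero-sum subsets of $B\cup U$.

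Let $u$ be one of the $u_l$. In any walk of $B$ the sums $s_0,\dots,s_{b-1}$ are distinct, so they miss at most $0.1K$ integers in $(-K,K]$. This interval contains $2K-u\ge K$ sets of integers $\{x,x+u\}$, and each missing integer belongs to at most two of them. Hence there are at least $0.8K$ choices of $0\le i<j<b$ with $|s_j-s_i|=u$. Call the set of steps $i+1,\dots,j$ a \emph{$u$-segment}. Call a set $I\subset B$ \emph{central} if $2h\le|I|\le b-2h$.

\medskip
\emph{Case 1: for some $u=u_l$, every walk has a central $u$-segment.}
Let $I$ be a central set with $|w(I)|=u$. Then $h\le|I^+|\le m-h$ or $h\le|I^-|\le n-h$. Otherwise, being central, $I$ would contain fewer than $h$ terms of one sign and omit fewer than $h$ terms of the other. This would give $|w(I)|\ge\Sigma-2hK>K$. Therefore $\phi(I)\ge(0.9K/h)^h$.

If $I$ is a segment of a walk, then $I^+$ and $I^-$ are intervals in the two orders. For independent uniform orders this has probability at most $K^2/\phi(I)$. By the union bound, there are at least $(0.9/h)^hK^q$ sets $I$ with $|w(I)|=u$. Each is completed to a zero-sum set by one member of the $l$-th pair.

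\medskip
\emph{Case 2: for every $l$, some walk has no central $u_l$-segment.}
In that walk, replace each $u_l$-segment with more than $b-2h$ elements by its complement. We get a family $\mathcal F_l$ of at least $0.8K$ sets, each with sum $\pm u_l$ and fewer than $2h$ elements. These sets are arcs in the cyclic order of the walk, so each index belongs to at most $2h^2$ of them.

Choose disjoint sets $I_1\in\mathcal F_1,\dots,I_q\in\mathcal F_q$ successively. At most $4h^3q$ sets are excluded at each step, so there are at least $(0.7K)^q$ choices. The union has fewer than $2hq$ elements, and hence arises from at most $q^{2hq}$ choices. Each union is completed to a zero-sum set by one member of each pair.
\end{proof}

\begin{proposition}\label{theta}
Let $B$ be a block with balanced complement.
\begin{enumerate}
\item[(i)] If $|B|\le1.97K$ or $N>5K$, then $\theta(B)\le C\,16^KK^{-8}$.
\item[(ii)] If $B^c$ is not a block, then $\theta(B)\le C\,16^KK^{-3/2}$.
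\end{enumerate}
\end{proposition}

\begin{proof}
Write $B^c=H\cup U$, where $H$ is a core and $U$ consists of $q\ge0$ pairs. By (\ref{crude}) and Lemmas~\ref{blocks} and~\ref{cores}, $\theta(B)\le2^{4K+150}$. So we may assume that $K$ is large. If $\min\{|B|,|H|\}\le1.97K$, the same estimates give $\theta(B)\le2^{3.97K+150}$, which implies both conclusions. Assume therefore that $|B|,|H|>1.97K$. By Lemma~\ref{cores}, $H$ is a block, and so $N\le4K+2q$.

Suppose that $q\ge8$, as is the case when $N>5K$. Let $U_0$ consist of eight of the pairs, and let $U_1=U\setminus U_0$. By (\ref{paired}) and Lemma~\ref{gain},
$$
 |\Omega|\le2^{4K+16}Z_{U_1},\qquad Z_{B^c}\ge Z_{H\cup U_0}Z_{U_1}\ge c_8K^8Z_{U_1}.
$$
Thus $\theta(B)\le C\,16^KK^{-8}$. This proves (i), and also (ii) for $q\ge8$.

Suppose that $q<8$ and $B^c$ is not a block. Then $q\ge1$, and Lemma~\ref{gain} gives $Z_{B^c}\ge cK$. Since the weights are nonzero, the Littlewood--Offord inequality of Erd\H os \cite{E} gives $|\Omega|\le\binom N{\lfloor N/2\rfloor}$. As $N\le4K+14$, this is at most $C\,16^KK^{-1/2}$, and (ii) follows.
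\end{proof}

\section{Proof of Theorem~\ref{gap}}\label{sgap}

The previous section bounds $\|X\|_\infty$ when $X$ involves not too many coordinates. Two further estimates deal with the weights that occur very often. The first one extends the left inequality in (\ref{sp}). Its proof compares densities, as does the direct proof of the hypergeometric bound in \cite{Sp}.

\begin{proposition}\label{euclid}
For all $a\in\R^N$ and $p\ge2$ one has $\|X\|_p\le C\sqrt{p+K}\,\|a\|_2$.
\end{proposition}

\begin{proof}
Write $[N]$ as the disjoint union of a core and a paired set. By moving at most one pair of each weight to the core, we obtain a partition $[N]=E\cup U_1\cup U_2$ with the following properties. The set $E$ is balanced and $|E|\le4K+150$. The sets $U_1$ and $U_2$ are paired, and each weight occurs in them equally often. Put $P_T(s)=2^{-|T|}Z_T(s)$.

For all integers $n\ge1$ and $x$,
$$
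 4^{-n}\binom{2n}{n+x}\le2\cdot4^{-2n}\binom{4n}{2n+x}.
$$
For $x=0$ this follows from $(4n)^{-1/2}\le4^{-n}\binom{2n}n\le(\pi n)^{-1/2}$. It extends to $|x|\le n$ because $\binom{2n}{n+x}/\binom{2n}n=\prod_{i=1}^{|x|}\frac{n-i+1}{n+i}$ is nondecreasing in $n$, and it is trivial for $|x|>n$. Multiply these inequalities over the at most $K$ weights in $U_2$, and sum over the choices of the $x$'s whose weighted total is zero. This gives $P_{U_2}(0)\le2^KP_{U_1\cup U_2}(0)$.

By (\ref{paired}), the density of $\eps|_{U_1}$ with respect to the uniform measure on $\{-1,1\}^{U_1}$ is at most
$$
 \max_s\frac{P_{E\cup U_2}(s)}{P_{[N]}(0)}\le\frac{P_{U_2}(0)}{2^{-|E|}P_{U_1\cup U_2}(0)}\le2^{5K+150}.
$$
Applying (\ref{kh}) with the exponent $p'=p+5K+150$, we get
$$
 \Bigl\|\sum_{i\in U_1}a_i\eps_i\Bigr\|_p\le\Bigl\|\sum_{i\in U_1}a_i\eps_i\Bigr\|_{p'}\le2\sqrt{p'}\,\|a\|_2 .
$$
The same holds for $U_2$. The sum over $E$ is at most $\sqrt{|E|}\,\|a\|_2$ in absolute value.
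\end{proof}

Let $n_j$ be the number of indices of weight $j$. Fix a sufficiently large absolute constant $A$, and put
$$
 J=\{j:\ n_j\ge AK^4\},\qquad L=\{i:\ v_i\in J\}.
$$
On the coordinates in $L$, the right inequality in (\ref{sp}) survives up to an absolute factor.

\begin{lemma}\label{variance}
If $\sum_{i\in L}a_iv_i=0$, then $\sum_{i\in L}a_i^2\le C\|X\|_2^2$.
\end{lemma}

\begin{proof}
For $j\in J$ let $S_j=\sum_{v_i=j}\eps_i$. Proposition~\ref{euclid} gives $\EE S_j^2\le CKn_j$. For large $A$ it follows that $\sum_{j\in J}\EE S_j^2/n_j^2\le1/8$. By Chebyshev's inequality, the event
$$
 G=\{|S_j|\le n_j/2\ \text{ for all }j\in J\}
$$
has probability at least $1/2$.

Let $\alpha_j$ be the mean of the $a_i$ with $v_i=j$, and let $d_i=a_i-\alpha_{v_i}$ for $i\in L$. Then $\sum_{i\in L}a_i^2=\sigma^2+\sum_{i\in L}d_i^2$, where $\sigma^2=\sum_{j\in J}n_j\alpha_j^2$. Put $\xi=((S_j)_{j\in J},\eps|_{L^c})$ and write
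$$
 X=F(\xi)+\sum_{i\in L}d_i\eps_i,\qquad F(\xi)=\sum_{j\in J}\alpha_jS_j+\sum_{i\notin L}a_i\eps_i .
$$
Given $\xi$, the sign vectors belonging to different $j\in J$ are independent, and each is uniform subject to having sum $S_j$. Two distinct signs of weight $j$ then have expected product $(S_j^2-n_j)/(n_j^2-n_j)$. Since $\sum_{v_i=j}d_i=0$, we obtain
\begin{equation}\label{split}
 \EE X^2=\EE F^2+\sum_{j\in J}\frac{n_j^2-\EE S_j^2}{n_j(n_j-1)}\sum_{v_i=j}d_i^2\ge\EE F^2+\frac78\sum_{i\in L}d_i^2 .
\end{equation}
It remains to prove that $\EE F^2\ge c\sigma^2$, and we may assume that $\sigma>0$.

We first find a suitable shift of the vector $(S_j)$. All sums over $j$ below run through $J$. The numbers $y_j=n_j\alpha_j/\sigma$ satisfy
$$
 \sum jy_j=0,\qquad\sum y_j^2/n_j=1,\qquad\sum\alpha_jy_j=\sigma .
$$
Fix $j_0\in J$. For $j\ne j_0$ let $z_j$ be a multiple of $j_0$ nearest to $y_j$, and define the integer $z_{j_0}$ by $\sum jz_j=0$. Then $|z_j-y_j|\le j_0/2$ for $j\ne j_0$, and $|z_{j_0}-y_{j_0}|\le K^2/2$. Hence $\sum(z_j-y_j)^2/n_j\le1/4$. By the triangle and Cauchy--Schwarz inequalities,
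\begin{equation}\label{shift}
 \sum z_j^2/n_j\le9/4,\qquad\sum\alpha_jz_j\ge\sigma/2 .
\end{equation}
In particular $|z_j|\le n_j/8$, provided that $A\ge144$.

Let $\mu$ be the law of $\xi$, and let $\xi\pm2z$ denote the result of replacing each $S_j$ by $S_j\pm2z_j$. Consider a value $\xi\in G$ with $\mu(\xi)>0$, and put $k_j=(n_j+S_j)/2\in[n_j/4,3n_j/4]$. The shift preserves the equation in (\ref{omega}), so
$$
 \mu(\xi+2tz)=\frac1{|\Omega|}\prod_{j\in J}\binom{n_j}{k_j+tz_j},\qquad t\in\{0,\pm1\}.
$$
For $n/8\le k\le7n/8$, the second difference of $k\mapsto\ln\binom nk$ equals
$$
 -\ln\Bigl(1+\frac1k\Bigr)-\ln\Bigl(1+\frac1{n-k}\Bigr)\ge-\frac{16}n .
$$
Together with (\ref{shift}) this gives
$$
 \mu(\xi+2z)\,\mu(\xi-2z)\ge\exp\Bigl(-16\sum z_j^2/n_j\Bigr)\mu(\xi)^2\ge e^{-36}\mu(\xi)^2 .
$$
So one of the two shifted values has mass at least $e^{-18}\mu(\xi)$. Summing over $G$, we find that
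$$
 2\sum_\xi\min\{\mu(\xi),\mu(\xi+2z)\}\ge e^{-18}\,\PP(G)\ge\tfrac12e^{-18}.
$$
By (\ref{shift}), $F(\xi+2z)-F(\xi)\ge\sigma$ for all $\xi$. Therefore
$$
 2\,\EE F^2\ge\sum_\xi\min\{\mu(\xi),\mu(\xi+2z)\}\bigl(F(\xi)^2+F(\xi+2z)^2\bigr)\ge\tfrac18e^{-18}\sigma^2 .
$$
In view of (\ref{split}), the lemma follows.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{gap}.}
Let $\|X\|_2=1$. Since $R_K$ is of order $16^K/K$, it is enough to prove that
\begin{equation}\label{goal}
 \|X\|_p\le C\bigl(\sqrt p+4^KK^{-3/4}\bigr).
\end{equation}

Suppose that $N\le5K$. As $|\Omega|>2R_K$, Lemma~\ref{blocks} shows that the complement of a block is never a block. A partition of $[N]$ into blocks has at most $5K$ members, and at most two of them have more than $1.97K$ elements. Lemma~\ref{bessel} and Proposition~\ref{theta} give
$$
 \|X\|_\infty^2\le C\,16^K\bigl(2K^{-3/2}+5K\cdot K^{-8}\bigr),
$$
which implies (\ref{goal}).

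Suppose that $N>5K$. Adding a multiple of $v$ to $a$ does not change $X$, so we may assume that $\sum_{i\in L}a_iv_i=0$. Write $X=X'+X''$, where $X'=\sum_{i\in L}a_i\eps_i$. By Proposition~\ref{euclid} and Lemma~\ref{variance},
$$
 \|X'\|_p\le C\sqrt{p+K}.
$$
The case $p=2$ shows that $\|X''\|_2^2\le CK$. The sum $X''$ involves at most $AK^5$ coordinates, and these meet at most $AK^5$ blocks of any partition. Lemma~\ref{bessel}, applied to $X''$, and Proposition~\ref{theta}(i) give
$$
 \|X''\|_\infty^2\le CK\cdot AK^5\cdot16^KK^{-8}\le C\,16^KK^{-2}.
$$
Adding the bounds for $X'$ and $X''$, we obtain (\ref{goal}).
\qed

\section{Several balance conditions}\label{sseveral}

The system (\ref{system}) is the equation $\sum_iv_i\eps_i=0$, where $v_i\in\{0,1\}^k$ records the sets $A_j$ that contain $i$. We need two published results.
\begin{itemize}
\item Alon and Vu \cite{AV}: the largest absolute value of an entry of $M^{-1}$, over invertible $k\times k$ matrices $M$ with entries in $\{0,1\}$, is $k^{(1/2+o(1))k}$.
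\item Baeth, Geroldinger, Grynkiewicz and Smertnig \cite[Theorem~3.13]{BGGS} (see also \cite[(4)]{PT}): a minimal zero-sum sequence with terms in $\{0,1\}^k\cup\{0,-1\}^k$ has length at most $D_k=(k+2)^{(k+2)/2}$.
\end{itemize}

The next lemma replaces the pairing in \cite{Sp}. Its proof iterates a bijection which Csikv\'ari and Imolay \cite[Theorem~1.1]{CI} used for Eulerian orientations.

\begin{lemma}\label{mixture}
Let $T$ be balanced. The uniform measure on $\Omega_T$ is a convex combination of uniform measures on sets $\prod_{B\in\mathcal B}\Omega_B$, where $\mathcal B$ runs over partitions of $T$ into blocks.
\end{lemma}

\begin{proof}
We use induction on $|T|$. There is nothing to prove if $Z_T\le2$. Otherwise choose $(\beta,\beta')\in\Omega_T^2$ uniformly subject to $\beta'\ne\pm\beta$. Then $\beta$ is uniform on $\Omega_T$, and $I=\{i:\beta_i=\beta'_i\}$ is a nonempty proper subset of $T$. Given $I$, the vector $\beta$ determines $\beta'$. Adding and subtracting their equations shows that the possible $\beta$ are exactly the elements of $\Omega_I\times\Omega_{T\setminus I}$. So, given $I$, the vector $\beta$ is uniform on this product. Apply the induction hypothesis to both factors.
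\end{proof}

\noindent{\bf Proof of Theorem~\ref{several}.}
We begin with the lower bound. Take an invertible $0/1$ matrix $M$ whose inverse has an entry of absolute value $k^{(1/2+o(1))k}$, say in column $j$. Let $u_1,\dots,u_k$ be the columns of $M$, and let $u_{k+1}$ be the $j$-th coordinate vector. The linear relations among $u_1,\dots,u_{k+1}$ form the line spanned by $(M^{-1}u_{k+1},-1)$. Let $g$ generate the integer points of this line. Since $|g_{k+1}|\ge1$, we have $\|g\|_1\ge k^{(1/2+o(1))k}$.

For each $l\le k+1$ take a group of $2|g_l|$ indices with weight $u_l$, and let $S_l$ be the sum of their signs. On $\Omega$ the vector $(S_l/2)$ is an integer relation, so it equals $0$, $g$ or $-g$. The last two values correspond to one point each. The first corresponds to $\prod_l\binom{2|g_l|}{|g_l|}\ge2^{\|g\|_1}$ points. Taking $X=S_{k+1}$, we get
$$
 \lambda_p(k)\ge2^{(\|g\|_1-1)(1/2-1/p)}.
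$$

For the upper bound, note that every block has at most $D_k$ elements. By (\ref{classes}), a core is a union of at most $2^k$ blocks. Hence (\ref{crude}) gives $\theta(B)\le\Theta:=2^{(2^k+1)D_k}$ for every block with balanced complement.

Let $\|X\|_2=1$, and let $\mathcal B$ be the random partition of $[N]$ given by Lemma~\ref{mixture}. Conditionally on $\mathcal B$, the variable $X$ is a sum of the numbers $x_B$ with independent Rademacher signs. Put $Q=(\sum_Bx_B^2)^{1/2}$. Then $\EE Q^2=1$, and $Q^2\le\Theta$ by Lemma~\ref{bessel}. By (\ref{kh}),
$$
 \EE|X|^p\le p^{p/2}\,\EE Q^p\le p^{p/2}\,\Theta^{p/2-1}.
$$
Thus $\lambda_p(k)\le\sqrt p\,\Theta^{1/2-1/p}$. Since $\ln\Theta=k^{(1/2+o(1))k}$, the theorem follows.
\qed

\section{Concluding Remarks}

For large $K$, the example of Section~\ref{smain} is also extremal below $p=2$. The case $p=1$ of the next statement is the weighted counterpart of the inequality in \cite{IX}.

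\begin{corollary}
Let $K\ge K_0$ and $v\in\{1,\dots,K\}^N$, and assume that $X$ does not vanish identically on $\Omega$. Then
$$
 \PP(X\ne0)\ge\frac1{R_K}\qquad\text{and}\qquad\|X\|_p\ge R_K^{1/2-1/p}\,\|X\|_2\quad(0<p<2).
$$
Both bounds are attained.
\end{corollary}

\begin{proof}
Let $\|X\|_2=1$, and let $p_0>2$ be as in Section~\ref{smain}, so that $\|X\|_{p_0}\le R_K^{1/2-1/p_0}$. Define $t\in(0,1)$ by $(1-t)(1/p-1/2)=t(1/2-1/p_0)$. H\"older's inequality gives
$$
 1\le\|X\|_{p_0}\,\PP(X\ne0)^{1/2-1/p_0}\qquad\text{and}\qquad1\le\|X\|_p^{1-t}\,\|X\|_{p_0}^t ,
$$
and the two bounds follow. The variable in (\ref{example}) gives equality in both.
\end{proof}

\begin{remark}
The two inequalities in (\ref{sp}) react to weights very differently. By Proposition~\ref{euclid}, the comparison with the Euclidean norm costs only $C\sqrt{p+K}$. This order is optimal. The central limit example gives $\sqrt p$. With $K-1$ weights $K$ and $K$ weights $K-1$ we have $\Omega=\{\beta,-\beta\}$, and $a=\beta$ gives $|X|=\sqrt{2K-1}\,\|a\|_2$. The exponential loss arises in passing from the coefficients to $\|X\|_2$.
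\end{remark}

\begin{remark}
Inequality (\ref{sp}) is unstable under small changes of the condition. The example of Section~\ref{smain} has $N=4K-2$, and after division by $K$ all its weights lie in $[1-4/N,1]$. Yet the ratio $\|X\|_p/\|X\|_2$ is of order $(2^N/N)^{1/2-1/p}$ for $p\ge2$.
\end{remark}

\begin{remark}
Theorem~\ref{main} leaves Problem~\ref{problem} open for $K<K_0$ and for $p>cR_K$. Our proof yields a large $K_0$, which we have not tried to reduce. The value $K=1$ has to be excluded from the problem. Indeed, $R_1=2$, whereas for four signs with zero sum the variable $\eps_1+\eps_2$ is nonzero with probability $1/3$. This gives $\kappa_3(1)\ge3^{1/6}>\max\{\gamma_3,2^{1/6}\}$.
\end{remark}

\end{document}
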